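\documentclass[11pt,a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cost}{\mathsf{cost}}
\DeclareMathOperator{\opt}{\mathsf{opt}}
\DeclareMathOperator{\val}{\mathsf{val}}
\DeclareMathOperator{\mass}{\mathsf{mass}}
\DeclareMathOperator{\err}{\mathsf{err}}
\DeclareMathOperator{\exc}{\mathsf{exc}}
\DeclareMathOperator{\lossy}{\mathsf{lossy}}
\DeclareMathOperator{\negl}{\mathsf{negl}}
\DeclareMathOperator{\newc}{\mathsf{new}}
\DeclareMathOperator{\out}{\mathsf{out}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
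\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}

\title{An approximation scheme for\\ size constrained $k$-median clustering\\ in low dimensional Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider Euclidean $k$-median with constraints on the cluster sizes, where the dimension $d$ is constant and $k$ is part of the input. The known $(1+\varepsilon)$-approximations for whole classes of constraints need time exponential in $k$. Even for uniform capacities, a polynomial time approximation scheme has only been published for the plane.

We give a deterministic $(1+\varepsilon)$-approximation for all \emph{center-wise} size constraints. Every candidate center has its own arbitrary set of allowed cluster sizes and its own opening costs, and a given number of points may be discarded. The running time is $2^{\tilde O(\varepsilon^{-2d})}$ times a polynomial in the input size, and no constraint is violated. This covers non-uniform hard capacities, non-uniform lower bounds, outliers and all their combinations. If the centers may be placed anywhere, the result holds for a constant number of different size sets. With an unbounded number, no approximation is possible unless $\mathrm{P}=\mathrm{NP}$.

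The proof rests on a dichotomy. In every box, either a crude solution already has almost the right cluster sizes outside of small dense regions, or the optimum admits two cheap changes with exactly opposite effects. Such changes remove the traffic across a cut, and a pigeonhole argument restores all constraints exactly. The result does not cover $k$-means or color constraints.
\end{abstract}

\section{Introduction}

Let $P$ be a multiset of $n$ points in $\R^d$, where $d$ is a constant. The Euclidean $k$-median problem asks for a set $C$ of $k$ centers and an assignment $\alpha\colon P\to C$ that minimize
\[
\sum_{p\in P}\|p-\alpha(p)\|_2 .
\]
It has a polynomial time approximation scheme (PTAS) even if $k$ is part of the input~\cite{ARR98,KR07,CKM19,CFS21}. These schemes rely on the freedom to send a point to whichever center is convenient. That freedom is lost when the cluster sizes are constrained.

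Schmidt and Wargalla~\cite{SW21} observed that in low dimension one coreset construction serves all size constraints at once. The matching algorithmic question is whether one approximation scheme can serve them, too. Their scheme and the earlier unified schemes~\cite{DX15,BJK18} enumerate center sets, so they are polynomial only for constant $k$. We remove this assumption for $k$-median under the following class of constraints.

\begin{definition}\label{def:problem}
An instance of $k$-median with \emph{center-wise size constraints} consists of $P$, integers $k$ and $z$, and a finite list $X$ of candidate centers in $\R^d$. Every $x\in X$ has a set $K_x\subseteq\{1,\dots,n\}$ of allowed sizes and opening costs $f_x\colon K_x\to\mathbb{Q}_{\ge0}$. A solution opens at most $k$ candidates and assigns all but at most $z$ points to them, such that the number $s_x$ of points assigned to an open candidate $x$ lies in $K_x$. Its cost is the sum of the assignment distances plus $\sum_x f_x(s_x)$.

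In the variant with \emph{free centers} there are no candidates and no opening costs. Instead there are several types of clusters. A solution has $k_i$ clusters of type $i$, whose sizes lie in a given set $K_i\subseteq\{0,\dots,n\}$, and their centers can be anywhere in $\R^d$.
\end{definition}

\begin{example}
With $K_x=\{1,\dots,u_x\}$, $f_x=0$ and $z=0$ we get $k$-median with non-uniform hard capacities. With opening costs and $k=|X|$ we get capacitated facility location.
\end{example}

\begin{example}
The sets $K_x=\{l_x,\dots,u_x\}$ impose lower and upper bounds at the same time. The sets do not have to be intervals, so we can also demand clusters of even size.
\end{example}

\begin{example}
With $K_x=\{1,\dots,n\}$ and $z>0$ we get $k$-median with outliers.
\end{example}

\begin{theorem}\label{thm:main}
Let $d$ be constant and $\varepsilon\in(0,1/2)$. A deterministic algorithm computes a $(1+\varepsilon)$-approximation for $k$-median with center-wise size constraints in $\R^d$, or reports that there is no solution. Its running time is
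\[
2^{O(\varepsilon^{-2d}\log^{2d+1}(1/\varepsilon))}
\]
times a polynomial in the input size. The same holds for free centers if the number of types is constant.
\end{theorem}

The restriction on the number of types cannot be dropped. Take a 3-Partition instance with $3r$ numbers that sum to $rB$. Put $B$ points at each of $r$ locations on a line, and use the numbers as the capacities of $3r$ free centers. The optimum is zero if and only if the instance is solvable.

We now explain the difficulty. A dynamic program on a dissection of the space has to remember how the assignment crosses the boundary of a box. In polynomial time it can only afford a coarse description. This loses a small fraction of the cost on each of $\Theta(\log n)$ levels, which is too much in total. We show that every part of the solution has to suffer this loss on only $(\varepsilon^{-1}\log\log n)^{O(1)}$ levels.

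To this end, compare the optimum in a box with a crude solution that opens as many centers and serves as many points there. If the two give almost the same load to the centers, apart from some small dense regions, then the rest of the box need not be dissected, because a min-cost flow evaluates it. Otherwise the crude solution serves $v$ more points in one part of the box, and hence $v$ fewer in the other part. By copying either part we can make the optimum serve $v$ more or $v$ fewer points. Many such boxes near a cut can absorb the traffic on one side and release it on the other, so that it no longer crosses.

Such a change disturbs the total load and the number of centers, which is fatal if the constraints are tight. However, it is available with both signs. We prepare it for $O(\log (n/\varepsilon))$ parallel cuts. By the pigeonhole principle, some nontrivial signed combination has no effect on any total. We apply this combination and use one of the cuts that occur in it. At no point does the argument look at the sets $K_x$.

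\paragraph*{Closely related work}

The closest result is by Cohen-Addad~\cite{CA20}. For uniform capacities, he gives a PTAS in the plane and a quasi-polynomial scheme in doubling metrics. This improved the quasi-polynomial scheme of Arora, Raghavan and Rao~\cite{ARR98}, which violates the capacities. For $d\ge3$, or for non-uniform capacities, the best published polynomial time ratio without violation that we know of is the $O(\log k)$ obtained from tree embeddings (see~\cite{CA20}). Cheng, Mo and Ding~\cite{CMD26} obtain constant factors in low dimension with $(1+\varepsilon)k$ centers, and Dai and Li~\cite{DL26} give bicriteria algorithms for general metrics. Cohen-Addad and Li~\cite{CAL19} give a scheme that is exponential in $k$.

For facility location with lower bounds, constant factors are known in general metrics~\cite{S10,AS12,L19}. For $k$-median with outliers in low dimension, the schemes in~\cite{FKRS19} and~\cite{CFS21} use $(1+\varepsilon)k$ centers and $(1+\varepsilon)z$ outliers, respectively.

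Several of our tools are borrowed. Dissections and portals are due to Arora~\cite{A98}. Placing portals where the crossings concentrate is in the spirit of~\cite{KNW21}, and solving dense regions separately is in the spirit of~\cite{BGK16}. Lemma~\ref{lem:isolate} combines region growing with the merging of balls as in~\cite{GG45,S98}. Finding a signed zero sum by the pigeonhole principle is the idea behind Siegel's lemma and Beck's partial coloring method~\cite{B81}.

\section{Menus for lower bounds, upper bounds and outliers}

We begin with a problem in which the constraints are no longer visible. Throughout, $d$ and $q$ are constants that are hidden in the $O$-notation, and $\varepsilon$ is smaller than a suitable constant depending on them. We work on the grid $G=\{1,\dots,\Delta\}^d$ with the metric $\dist(x,y)=\lceil\|x-y\|_2\rceil$.

A \emph{measure} is a function $\mu\colon G\to\Z$. We write $\mu(Y)=\sum_{x\in Y}\mu(x)$, $|\mu|(Y)=\sum_{x\in Y}|\mu(x)|$ and $|\mu|=|\mu|(G)$. The restriction of $\mu$ to $Y$ is $\mu|_Y$, and $\delta_x$ is the unit mass at $x$.

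An \emph{edge} $(x,y)$ has length $\dist(x,y)$ and boundary $\delta_x-\delta_y$. For a multiset $E$ of edges, $\cost(E)$ is the total length and $\partial E$ is the sum of the boundaries. The edges with both endpoints in $Y$ form $E[Y]$, and $\deg_E(Y)$ counts those with exactly one endpoint in $Y$. If $\mu(G)=0$, then
\[
\|\mu\|=\min\{\cost(E)\mid \partial E=\mu\}
\]
is the earth mover's norm. A min-cost flow yields an optimal $E$ with at most $|\mu|$ edges, all between points in the support of $\mu$.

\begin{definition}\label{def:menu}
In a \emph{menu instance}, every $x\in G$ has a nonempty menu of items. An item has a \emph{charge} in $\Z$, a \emph{tag} in $\Z^q$ and a nonnegative \emph{price}. No two items of a menu agree in both charge and tag.

A \emph{choice} $\nu$ on $Y\subseteq G$ selects one item for every $x\in Y$. Its charges form a measure $a_\nu$, its total tag is $\tau(\nu)$, and its total price is $f(\nu)$. Its \emph{signature} is $(a_\nu(Y),\tau(\nu))\in\Z^{1+q}$. For a measure $\beta$ with the same total as $a_\nu$ we set
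\[
\val(\nu,\beta)=f(\nu)+\|a_\nu-\beta\|.
\]
We let $N\ge\max\{2,\Delta\}$ be an integer such that $|a_\nu|\le N$ and $\|\tau(\nu)\|_\infty\le N$ for all choices.
\end{definition}

The charge at $x$ is the number of points at $x$ that have to be served, minus the number of points served by centers at $x$. The tag counts centers and outliers. We prove the following in Sections~\ref{sec:lists} to~\ref{sec:alg}.

\begin{theorem}\label{thm:menu}
For a menu instance, a list $\LL$ of choices on $G$ with the following property can be computed deterministically with $2^{O(\varepsilon^{-2d}\log^{2d+1}(1/\varepsilon))}N^{O(1)}$ arithmetic operations. For every choice $\nu^*$ on $G$ with total charge zero there is a $\nu\in\LL$ with the same signature and $\val(\nu,0)\le(1+O(\varepsilon))\val(\nu^*,0)$.
\end{theorem}

The step from menus back to clustering is a standard rounding (proof in Appendix~\ref{app:reduction}).

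\begin{lemma}\label{lem:reduction}
Theorem~\ref{thm:menu} implies Theorem~\ref{thm:main}.
\end{lemma}

\section{Lists of partial solutions}\label{sec:lists}

The algorithm computes a list of choices for every box. It uses the parameters
\[
t=\lceil\log_2N\rceil,\qquad h=\lceil3\log_2(t/\varepsilon)\rceil,\qquad \eta=2^{-h},\qquad g=\lceil h^2/\varepsilon^2\rceil,\qquad m=2g^d .
\]
Notice that $t^3\eta\le\varepsilon$ and $\eta=O(1/g)$.

A \emph{box} $Q$ is a product of $d$ integer intervals. Its \emph{side} $\ell(Q)$ is the number of integers in the longest one. It is a \emph{cube} if all intervals are equally long, and \emph{fat} if each has at least $\ell(Q)/3$ integers. A \emph{cut} is a hyperplane $x_i=j+1/2$ that splits $Q$ into two boxes. A \emph{guillotine partition} is obtained by cutting recursively.

For a fat box with $\ell(Q)\ge2$ we fix a longest axis. A cut orthogonal to it is \emph{admissible} if it leaves at least $\ell(Q)/3$ layers on both sides. There are at least $\ell(Q)/5$ admissible cuts, and they produce fat boxes. After $d$ successive admissible cuts the side has shrunk by a factor of at least $3/2$.

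Let $\delta_Q$ be the unit mass at the lowest corner of $Q$. For a measure $\mu$ on $Q$ put $\|\mu\|_Q=\|\mu-\mu(Q)\delta_Q\|$. If $\mu$ is supported on disjoint boxes $c\subseteq Q$, the triangle inequality gives
\begin{equation}\label{eq:parts}
\|\mu\|_Q\le\diam(Q)\,|\mu|\qquad\text{and}\qquad
\|\mu\|_Q\le\sum_c\Big(\big\|\mu|_c\big\|_c+\diam(Q)\,|\mu(c)|\Big).
\end{equation}

The interface of a box is described by a codeword.

\begin{definition}
The \emph{net} of $Q$ consists of the points of $Q$ whose offset from the lowest corner is a multiple of $\lceil\eta\ell(Q)\rceil$ in every coordinate. A \emph{codeword} for $Q$ is a measure
\[
b=w_0\delta_Q+u\sum_{i=1}^m w_i\delta_{x_i}
\]
with $|b(Q)|\le N$. Here the $x_i$ are net points, $u\le N$ is a power of two, and the $w_i$ are integers with $|w_i|\le2m/\eta$ for $i\ge1$.
\end{definition}

A box has $N^{O(1)}2^{O(mh)}$ codewords. We call a measure $\pm\delta_x$ an \emph{atom}. The next lemma is proven in Appendix~\ref{app:code}.

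\begin{lemma}\label{lem:code}
Let $\beta$ be a sum of $A\le N/\eta$ atoms located at $y_1,\dots,y_A\in Q$, with $|\beta(Q)|\le N$. Let $Y\subseteq Q$ be a nonempty set of at most $m$ points. Then there is a codeword $b$ with $b(Q)=\beta(Q)$, $|b|\le A$ and
\[
\|\beta-b\|\le\sum_{i=1}^A\dist(y_i,Y)+O(\eta\,\ell(Q)A).
\]
\end{lemma}

We process all boxes $Q\subseteq G$ by increasing volume. The list $\LL(Q)$ of a single point is its menu. For any other box we form two kinds of \emph{proposals}.

\begin{enumerate}
\item[(a)] For every cut of $Q$ into $Q_1$ and $Q_2$, every union of a choice in $\LL(Q_1)$ and a choice in $\LL(Q_2)$ is a proposal.

\item[(b)] For every codeword $b$ and tag $\tau$, let $\omega$ minimize $\val(\omega,b)$ among the proposals of kind (a) with signature $(b(Q),\tau)$, if there are any. Let $E_\omega$ be an optimal edge set for $a_\omega-b$. Consider all guillotine partitions $\PP\ne\{Q\}$ of $Q$ and all choices $\nu_c\in\LL(c)$, $c\in\PP$, whose union has signature $(b(Q),\tau)$. We propose a union that minimizes
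\begin{equation}\label{eq:estimate}
\begin{split}
\cost(E_\omega)+\sum_{c\in\PP}\Big(&f(\nu_c)+\|a_{\nu_c}\|_c-\cost(E_\omega[c])\\[-1ex]
&+\diam(c)\big(\deg_{E_\omega}(c)+|b|(c)\big)+\diam(Q)\,|a_{\nu_c}(c)-a_\omega(c)|\Big).
\end{split}
\end{equation}
This expression is additive over the parts, so a dynamic program over sub-boxes and signatures minimizes it.
\end{enumerate}

Finally, for every codeword $b$ and tag $\tau$, we put into $\LL(Q)$ one proposal $\nu$ with signature $(b(Q),\tau)$ that minimizes $\val(\nu,b)$, if there is one. The output is $\LL(G)$.

The number of operations is $N^{O(1)}2^{O(mh)}$, and $mh=O(\varepsilon^{-2d}h^{2d+1})$. If $\varepsilon^{-2d}\le\sqrt t$, then $mh=O(t)$. Otherwise $h=O(\log(1/\varepsilon))$. This gives the running time in Theorem~\ref{thm:menu}.

For any measure $\beta$ on $Q$, let $V(Q,\beta,\tau)$ be the minimum of $\val(\nu,\beta)$ over all $\nu\in\LL(Q)$ with signature $(\beta(Q),\tau)$. The selection rule immediately implies the following.

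\begin{observation}\label{obs:select}
If $\nu$ is a proposal with signature $(\beta(Q),\tau)$ and $b$ is a codeword with $b(Q)=\beta(Q)$, then
$V(Q,\beta,\tau)\le\val(\nu,b)+\|\beta-b\|\le\val(\nu,\beta)+2\|\beta-b\|$.
\end{observation}

Given a partition of $Q$, we write $E^\circ$ for the edges of $E$ whose endpoints lie in different parts.

\begin{lemma}\label{lem:estimate}
For every union $\nu$ considered in (b), $\val(\nu,b)$ is at most \eqref{eq:estimate}.
\end{lemma}

\begin{proof}
Let $\gamma_c=(\partial E_\omega^\circ+b)|_c$. Then $\gamma_c(c)=a_\omega(c)$ and $|\gamma_c|\le\deg_{E_\omega}(c)+|b|(c)$. We have $a_\nu-b=\partial E_\omega^\circ+\sum_c(a_{\nu_c}-\gamma_c)$. Apply \eqref{eq:parts} to the sum.
\end{proof}

The proposals of kind (a) provide the crude solutions mentioned in the introduction.

\begin{lemma}\label{lem:crude}
Let $Q$ be fat with $\ell(Q)\ge2$. Let $\nu$ be a choice on $Q$, let $E$ be an edge set in $Q$, and put $\beta=a_\nu-\partial E$. Some proposal $\omega$ of kind (a) has the signature of $\nu$ and satisfies
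\[
f(\omega)+\|a_\omega\|_Q\le f(\nu)+O\big(t\cost(E)+\ell(Q)|\beta|\big).
\]
\end{lemma}

\begin{proof}
Cut $Q$ recursively into points. By averaging, every box $Q'$ that arises has an admissible cut crossed by at most $5\cost(E[Q'])/\ell(Q')$ edges of $E[Q']$, and we use such a cut. The measures $a_\nu(Q')\delta_{Q'}$ are codewords. So induction and \eqref{eq:parts} yield a proposal $\omega$ with the signature of $\nu$ and
\[
f(\omega)+\|a_\omega\|_Q\le f(\nu)+O\Big(\sum_{Q'}\ell(Q')\,|a_\nu(Q')|\Big).
\]
We have $|a_\nu(Q')|\le|\beta|(Q')+\deg_E(Q')$, and the sides decrease geometrically. Hence a unit of $|\beta|$ contributes $O(\ell(Q))$ to the sum, and an edge that is cut in $Q'$ contributes $O(\ell(Q'))$. The recursion has depth $O(t)$, which proves the claim.
\end{proof}

\section{Lists for rigid boxes}

From now on, fix a choice $\nu^*$ on $G$ with total charge zero and an optimal set $E^*$ of at most $N$ edges with $\partial E^*=a_{\nu^*}$. Everything that follows is analysis.

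Draw every edge as a shortest path in the integer lattice, and call its unit segments \emph{steps}. Steps of different edges are counted separately. An edge of length $\lambda$ has between $\lambda$ and $d\lambda$ steps, and they lie in every box that contains its endpoints. For $Y\subseteq\Z^d$, let $\mass(Y)$ be the number of steps of $E^*$ inside $Y$ plus the price that $\nu^*$ pays in $Y$. Then $M=\mass(G)$ is at most $d\val(\nu^*,0)$.

Let $Q^+\subseteq\Z^d$ consist of the points at $\ell_\infty$-distance at most $\ell(Q)$ from $Q$. We set
\[
F(Q)=\frac{\mass(Q^+)}{\ell(Q)},\qquad \Gamma=2^{8h/\varepsilon},\qquad \rho=\frac{\eta^{d+2}}{\Gamma}.
\]
A typical cut of $Q$ is crossed by $O(F(Q))$ edges. Since $\varepsilon$ is small, $\Gamma\ge\eta^{-d-2}$.

\begin{definition}\label{def:flexible}
A box $Q\subseteq G$ with $F(Q)>0$ is \emph{flexible} if there are choices $\nu^+$ and $\nu^-$ on $Q$ and a vector $(v,\sigma)\in\Z\times\Z^q$ such that
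\begin{enumerate}
\item the signature of $\nu^\pm$ is the signature of $\nu^*|_Q$ plus $\pm(v,\sigma)$,
\item $\eta F(Q)\le v\le\Gamma F(Q)$, and
\item $f(\nu^\pm)+\big\|a_{\nu^\pm}-a_{\nu^*}|_Q\big\|_Q\le\Gamma F(Q)\ell(Q)$.
\end{enumerate}
We fix one such pair for every flexible box and call $v=v(Q)$ its \emph{amount}. A box with $F(Q)>0$ that is not flexible is \emph{rigid}.
\end{definition}

We show that the algorithm handles a rigid box in one stroke, except for some small cubes. The following lemma finds these cubes (proof in Appendix~\ref{app:isolate}). Single points count as cubes.

\begin{lemma}\label{lem:isolate}
Let $Q$ be fat with side $\ell\ge100$, let $\theta_0>0$, and let $S$ be a multiset of at most $\theta_0\ell/100$ steps in $Q$. There are a number $\theta\in[\theta_0,2^{\lceil6h/\varepsilon\rceil}\theta_0]$ and a guillotine partition $\PP$ of $Q$ into cubes of side at most $\ell/2$ with the following properties.
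\begin{enumerate}
\item For every $c\in\PP$, at most $2\theta$ steps of $S$ have exactly one end in $c$.
\item The number $W=\theta\sum_{c\in\PP}(\ell(c)-1)$ satisfies $W\le|S|$ and $W\le2\varepsilon\cdot\out+\eta^3|S|$, where $\out$ is the number of steps whose ends lie in different parts.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $Q$ be fat and rigid, with $\ell=\ell(Q)\ge1/\eta$ and $F=F(Q)$. Let $\nu=\nu^*|_Q$, let $E$ be an edge set in $Q$, let $\beta=a_\nu-\partial E$, and let $b$ be a codeword with $b(Q)=\beta(Q)$. Assume that $\cost(E)\le2F\ell/\eta$ and $|\beta|,|b|\le F/\eta$.

Then there is a partition $\PP$ of $Q$ into cubes of side at most $\ell/2$ such that, with $\beta_c=a_\nu|_c-\partial E[c]$ and $Z=\varepsilon\cost(E^\circ)+\|\beta-b\|+\eta F\ell$,
\begin{align}
V(Q,\beta,\tau(\nu))&\le\sum_{c\in\PP}V(c,\beta_c,\tau(\nu|_c))+\cost(E^\circ)+O(Z),\label{eq:rigid1}\\
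\sum_{c\in\PP}\diam(c)\deg_E(c)&=O(Z).\label{eq:rigid2}
\end{align}
\end{lemma}

\begin{proof}
Add an optimal edge set for $\beta-b$ to $E$ and call the result $E'$. Then $\partial E'=a_\nu-b$ and $\cost(E')=O(F\ell/\eta)$. Let $\omega$ and $E_\omega$ be as in (b) for the codeword $b$ and the tag $\tau(\nu)$. Since $f(\nu)\le F\ell$, Lemma~\ref{lem:crude} shows that $\omega$ exists and that $f(\omega)+\cost(E_\omega)=O(tF\ell/\eta)$. So the steps of $E'$ and $E_\omega$ form a multiset $S$ with $|S|\le F\ell/\eta^2$.

Apply Lemma~\ref{lem:isolate} with $\theta_0=F/\eta^3$. We get $\PP$, $W$ and $\theta\le2^{7h/\varepsilon}F$. Every part $c$ satisfies $\deg_{E'}(c)+\deg_{E_\omega}(c)\le2\theta$, and $\theta\sum_c\diam(c)\le dW$. Put $\mu=a_\omega-a_\nu=\partial E_\omega-\partial E'$. Then $\mu(Q)=0$, and $|\mu(c)|\le2\theta$ for every part. We claim that
\begin{equation}\label{eq:samecharge}
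\sum_{c\in\PP}|\mu(c)|<2\eta F .
\end{equation}

Suppose not. By collecting parts with $\mu(c)>0$ we find a union $Y$ of such parts with $\eta F\le\mu(Y)\le\eta F+2\theta$. Let $\nu^+$ agree with $\omega$ on $Y$ and with $\nu$ elsewhere. Let $\nu^-$ agree with $\nu$ on $Y$ and with $\omega$ elsewhere. As $\omega$ and $\nu$ have the same signature, $\nu^+$ and $\nu^-$ change the signature of $\nu$ by opposite vectors, whose first coordinates are $\pm\mu(Y)$. Every part satisfies
\[
\big\|\mu|_c\big\|_c\le\cost(E'[c])+\cost(E_\omega[c])+2\theta\diam(c).
\]
So \eqref{eq:parts} gives $\|\mu|_Y\|_Q=O(|S|+W+\theta\ell)=O(\theta\ell)$. It follows that also $\|\mu|_{Q\setminus Y}\|_Q\le\|\mu\|+\|\mu|_Y\|_Q=O(\theta\ell)$. Finally, $f(\nu^\pm)\le f(\nu)+f(\omega)=O(\theta\ell)$. Since $\theta\le2^{-h/\varepsilon}\Gamma F$, the box $Q$ is flexible. This contradiction proves \eqref{eq:samecharge}.

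A subset of an optimal edge set is optimal for its own boundary, so $\cost(E_\omega^\circ)=\|\partial E_\omega^\circ\|$. On a part $c$, the measure $\partial E_\omega^\circ-\partial (E')^\circ$ is a sum of at most $2\theta$ atoms and has total $\mu(c)$. By \eqref{eq:parts} and \eqref{eq:samecharge},
\begin{equation}\label{eq:outside}
\cost(E_\omega^\circ)\le\cost((E')^\circ)+O(W+\eta F\ell)\le\cost(E^\circ)+\|\beta-b\|+O(W+\eta F\ell).
\end{equation}
Lemma~\ref{lem:isolate} gives $W\le2\varepsilon d\big(\cost((E')^\circ)+\cost(E_\omega^\circ)\big)+\eta F\ell$. Inserting \eqref{eq:outside} yields $W=O(Z+\varepsilon W)$, and thus $W=O(Z)$. This proves \eqref{eq:rigid2}.

For \eqref{eq:rigid1} we may assume that the right side is finite. Let $\nu_c\in\LL(c)$ attain $V(c,\beta_c,\tau(\nu|_c))$. Since $|\beta_c|\le|\beta|+\deg_E(c)\le3\theta$, we have
\[
f(\nu_c)+\|a_{\nu_c}\|_c\le V(c,\beta_c,\tau(\nu|_c))+3\theta\diam(c).
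\]
Moreover $|b|\le\theta$ and $|a_{\nu_c}(c)-a_\omega(c)|=|\mu(c)|$. Hence the value of \eqref{eq:estimate} for these choices is at most $\sum_cV(c,\beta_c,\tau(\nu|_c))+\cost(E_\omega^\circ)+O(W+\eta F\ell)$. Now \eqref{eq:rigid1} follows from Lemma~\ref{lem:estimate}, Observation~\ref{obs:select} and \eqref{eq:outside}.
\end{proof}

\section{Cuts for the other boxes}\label{sec:cuts}

We now build a tree of boxes from the top down and modify the solution along the way. A \emph{node} consists of a fat box $Q$, a choice $\nu$ on $Q$, an edge set $E$ in $Q$, and $A(Q)$ atoms whose sum is $\beta=a_\nu-\partial E$. The root is $(G,\nu^*,E^*)$ and has no atoms. Single points are leaves.

When a node is partitioned into boxes $c$, the child $c$ gets $\nu|_c$, the edges $E[c]$ and the atoms that lie in $c$. It also gets one additional atom for every edge of $E$ with exactly one endpoint in $c$, namely the part of the boundary of this edge that lies in $c$.

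Before a node is partitioned we may apply a \emph{patch}. It replaces $\nu$ on some sub-boxes, deletes some edges and adds others, but preserves $\beta$ and the signature of $\nu$. We keep the following records.
\begin{itemize}
\item Edges of $E^*$ are \emph{original}, and added edges are \emph{new}. We write $\newc(Q)$ for the cost of the new edges that the node $Q$ receives from its parent.
\item The points of the replaced sub-boxes are \emph{changed}. So $\nu$ agrees with $\nu^*$ on all other points.
\item A patch at $Q$ \emph{marks} every original step in $Q$ that has an end within $\ell_\infty$-distance $\eta\ell(Q)$ of a point changed by this patch.
\end{itemize}

Consider an inner node $Q$ and write $\ell=\ell(Q)$ and $F=F(Q)$. It is \emph{small} if $\ell<1/\eta$, and \emph{overloaded} if $\newc(Q)+\ell A(Q)\ge F\ell/\eta$. In particular it is overloaded if $F=0$.

If $Q$ is rigid, is neither small nor overloaded, and contains no changed point, we call it a \emph{rigid node}. We partition it by Lemma~\ref{lem:rigid}, using a codeword $b_Q$ with $|b_Q|\le A(Q)$ that is specified in Section~\ref{sec:alg}. The assumptions of the lemma hold because $Q$ is not overloaded. Every other inner node is a \emph{cut node}.

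\begin{definition}
Let $Q$ be a cut node. A box $c\subseteq\Z^d$ is \emph{dense} if it meets $Q$, $\ell(c)\le\eta\ell$ and $\mass(c)\ge F\ell(c)/6$. A \emph{granule} is a flexible box $c\subseteq Q$ without changed points such that $\ell(c)\le\rho\ell$ and $F(c)\le F/\Gamma^2$. An edge is \emph{short} if its length is at most $\eta\ell$.

A step of an original edge in $E$ gets the first of the following labels that applies. It is
\begin{enumerate}
\item \emph{negligible} if it is marked or $Q$ is overloaded,
\item \emph{tame} if its edge is short and the step lies in a dense box,
\item \emph{covered} if its edge is short and the step lies in a granule,
\item \emph{lossy} otherwise.
\end{enumerate}
The numbers of negligible and lossy steps are $\negl(Q)$ and $\lossy(Q)$. All of this refers to the state before the patch at $Q$.
\end{definition}

The next lemma is the core of the proof. It removes almost all covered steps from the cut.

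\begin{lemma}\label{lem:cut}
Every cut node $Q$ has a patch and an admissible cut with the following properties.
\begin{enumerate}
\item The patch adds $O(N)$ edges. Their cost, the increase in price and the number of steps that it marks are all $O(t\eta F\ell)$.
\item After the patch, the cut is crossed by $O(F)$ edges that form $O(1)$ \emph{groups} of diameter $O(\eta\ell)$, and by
\[
O\big((\lossy(Q)+\negl(Q)+\newc(Q))/\ell+\eta F\big)
\]
other edges.
\item If the patch changes a point, then $Q$ is flexible.
\end{enumerate}
\end{lemma}

\begin{proof}
If $Q$ is small or overloaded, all steps are negligible or lossy. Then we take the empty patch and the admissible cut that is crossed by the fewest edges. So assume that $Q$ is neither. We call the two sides of an admissible cut left and right.

From any family of boxes we can greedily select disjoint ones by decreasing side. Every box of the family then lies in $c^+$ for a selected box $c$. We do this for the dense boxes and, separately, for the granules. The selected dense boxes lie in $Q^+$, so their sides sum to at most $6\ell$. Let $\GG$ be the set of selected granules, and assign every covered step to some $c\in\GG$ such that it lies in $c^+$. By Definition~\ref{def:flexible}, every $c\in\GG$ and its choices $\nu^\pm$ satisfy
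\begin{equation}\label{eq:granule}
v(c)\le\frac F\Gamma,\qquad \mass(c^+)\le\frac{\rho\ell}{\eta}\,v(c),\qquad f(\nu^\pm)+\big\|a_{\nu^\pm}-a_{\nu}|_c\big\|_c\le\eta\ell\,v(c).
\end{equation}

\emph{Good cuts.} Divide $Q$ into $O(\eta^{-d})$ \emph{tiles} of side at most $\lceil\eta\ell\rceil$. For a tile $T$, let $\GG_T$ consist of the members of $\GG$ whose lowest corner is in $T$, and ignore $T$ if there are none. Put $\Lambda=100F$. Among the hyperplanes that cut or bound $Q$ and are parallel to the admissible cuts, let $H_T^-$ be the rightmost one for which the members of $\GG_T$ entirely on its left have total amount less than $\Lambda$. Call these members \emph{fringe} granules. Define $H_T^+$ and further fringe granules symmetrically. By \eqref{eq:granule}, only $O(\eta^{-d}\Lambda\rho\ell/\eta)=O(\eta F\ell)$ steps are assigned to fringe granules.

Let $\lambda=C\eta\ell$ for a large constant $C$. An admissible cut is \emph{good} if the following conditions hold.
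\begin{enumerate}
\item[(G1)] At most $\Lambda$ original edges of $E$ cross it.
\item[(G2)] The lossy steps, negligible steps, steps assigned to fringe granules and new edges that cross it number $O((\lossy(Q)+\negl(Q)+\newc(Q))/\ell+\eta F)$ in total.
\item[(G3)] It cuts $c^+$ for only $O(1)$ selected dense boxes $c$.
\item[(G4)] Only $O(\eta F\ell)$ original steps in $Q$ are within distance $\lambda$ of it.
\item[(G5)] Its distance from every $H_T^\pm$ exceeds $3\rho\ell$.
\end{enumerate}
For suitable constants, Markov's inequality shows that each of (G1) to (G4) fails for at most a twentieth of the admissible cuts. Condition (G5) is void unless $\rho\ell\ge1$, and then it excludes $O(\eta^{-d}\rho\ell)$ cuts. So at least $\ell/10$ cuts are good.

\emph{The operation of a good cut.} Let $H$ be good. For a tile $T$, let $E_T$ consist of the edges that cross $H$ in a step assigned to a member of $\GG_T$ that is not a fringe granule.

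Suppose that $E_T\ne\emptyset$ because of the granule $c$. Then the members of $\GG_T$ entirely on the left of $H$ have total amount at least $\Lambda$. Otherwise $H$ would not be to the right of $H_T^-$. The box $c^+$ has a point on the left of $H$, and $c$ has a point on the right of $H_T^-$. As $\ell(c^+)\le3\rho\ell$, this would contradict (G5). By symmetry, the members entirely on the right of $H$ also have total amount at least $\Lambda$.

Let $y_T$ be the total of $\partial E_T$ on the left of $H$. By (G1), $\sum_T|y_T|\le\sum_T|E_T|\le\Lambda$. On each side of $H$ we greedily pick members of $\GG_T$ of total amount between $|y_T|-F/\Gamma$ and $|y_T|$. If $y_T>0$, we switch the picked granules to $\nu^-$ on the left and to $\nu^+$ on the right. If $y_T<0$, we do the opposite. On each side, the change in charge then cancels the total of $\partial E_T$ up to $F/\Gamma$.

Doing this for all tiles is the \emph{operation} of $H$. Let $\sigma_H\in\Z^{1+q}$ be its effect on the signature. The \emph{reverse operation} exchanges $\nu^+$ and $\nu^-$ in all picked granules and has the effect $-\sigma_H$. If $C$ is large enough, the picked granules and the edges in the sets $E_T$ are within distance $\lambda/3$ of $H$.

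\emph{Restoring the signature.} Let $J=O(t)$ be the least integer with $2^J>(4N+1)^{1+q}$. Since $J\lambda=O(\varepsilon\ell)$, there are $J$ good cuts at pairwise distance more than $\lambda$. Their operations use disjoint granules, so any subset of them can be applied together. The resulting change of the signature lies in $\{-2N,\dots,2N\}^{1+q}$. Hence two different subsets cause the same change, and
\[
\sum_H s_H\sigma_H=0
\]
for signs $s_H\in\{-1,0,1\}$ that are not all zero. After negating all signs if necessary, $s_{H_0}=1$ for some cut $H_0$. This is our cut.

We apply the operation of $H$ if $s_H=1$ and the reverse operation if $s_H=-1$. The resulting choice $\nu'$ has the signature of $\nu$. We delete the edges $D=\bigcup_TE_T$ that belong to $H_0$. To preserve $\beta$, we have to add edges with boundary
\[
\mu=a_{\nu'}-a_\nu+\partial D .
\]

The measure $\mu$ is a sum of $O(J\eta^{-d})$ pieces. There is one piece for each tile and each cut $H\ne H_0$, and one for each tile and each side of $H_0$. Every piece lies on one side of $H_0$, in a box of side $O(\eta\ell)$, and has total at most $F/\Gamma$ in absolute value. By \eqref{eq:granule}, gathering it at one point costs $O(\eta\ell|E_T|)$, where $E_T$ is the set for that cut and tile. For both halves $Q_1,Q_2$ of $Q$ we conclude that
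\[
|\mu(Q_i)|=O(J\eta^{-d}F/\Gamma)=O(\eta F)\qquad\text{and}\qquad\big\|\mu|_{Q_i}\big\|_{Q_i}=O(J\eta F\ell).
\]
In each half we add an optimal edge set for $\mu|_{Q_i}-\mu(Q_i)\delta_{Q_i}$. We also add $|\mu(Q_1)|$ edges between the lowest corners of the two halves. This completes the patch.

\emph{The three properties.} We added $O(N)$ edges because $|\mu|\le4N$, and their cost was just bounded. The price grows by $O(J\eta F\ell)$ by \eqref{eq:granule}, and (G4) bounds the number of marked steps. This gives the first property.

The edges that cross $H_0$ in a tame step are short. By (G1) and (G3) they form the groups in the second property. All other crossing edges are counted in (G2) or connect the two corners.

If a point is changed, then $\GG$ has total amount at least $\Lambda$. Pick members of total amount between $F$ and $2F$. Starting from $\nu^*|_Q$, switch all of them to $\nu^+$, or all of them to $\nu^-$. By \eqref{eq:parts} and \eqref{eq:granule}, the left side of the third condition in Definition~\ref{def:flexible} is $O(F\ell)$ for both results. So $Q$ is flexible.
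\end{proof}

We partition every cut node by Lemma~\ref{lem:cut}. Along a path of the tree the sides decrease geometrically, so the depth is $O(t)$. It remains to see that steps are rarely lossy.

\begin{lemma}\label{lem:lossy}
Every step is lossy at $O(h^2/\varepsilon)$ nodes.
\end{lemma}

\begin{proof}
Fix a step $e$. Its edge lies in $O(h)$ nodes at which it is not short. Let $Q_1\supset\dots\supset Q_r$ be the other nodes at which $e$ is lossy. They are neither small nor overloaded. At each of them, $e$ is unmarked and lies neither in a dense box nor in a granule.

First we find a flexible node $Q^*\supseteq Q_r$ with $\ell(Q^*)\le\ell(Q_r)/\eta$. Since $Q_r$ is a cut node, it is flexible or contains a changed point. In the first case let $Q^*=Q_r$. In the second case let $Q^*$ be an ancestor whose patch changed the point. It is flexible by Lemma~\ref{lem:cut}, and $\ell(Q_r)>\eta\ell(Q^*)$ because $e$ was not marked.

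Next, let $Q'$ be a node that contains $e$ and has $\ell(Q')\le\eta\ell(Q_i)/3$. Then $F(Q')<F(Q_i)/2$, since otherwise $(Q')^+$ would be dense for $Q_i$. So $F(Q_i)$ halves whenever $i$ grows by a suitable $O(h)$, and $F(Q^*)<F(Q_i)$ for all $i\le r-O(h)$.

Suppose that $r$ exceeds a large multiple of $h\log\Gamma$. Then $F(Q^*)\le F(Q_1)/\Gamma^2$ and $\ell(Q^*)\le\rho\ell(Q_1)$. No patch at a proper ancestor of $Q_1$ changed a point of $Q^*$, because it would have marked $e$. Thus $Q^*$ is a granule for $Q_1$ that contains $e$, a contradiction. Hence $r=O(h\log\Gamma)=O(h^2/\varepsilon)$.
\end{proof}

\section{Algorithms for size constrained clustering problems}\label{sec:alg}

We now add up the errors.

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
We first specify the codeword $b_Q$ of an inner node $Q$. It only depends on the construction above $Q$. By Lemma~\ref{lem:cut}, $A(Q)=O(tN)\le N/\eta$. Let $Y$ contain at most $g^d$ evenly spaced points of $Q$, such that every point of $Q$ is within $O(\ell(Q)/g)$ of one of them. For every ancestor $Q_0$ with $\ell(Q_0)\le\ell(Q)/\eta$ and every group of its cut that has an atom in $Q$, add the location of one such atom to $Y$. These are $O(h)\le g^d$ further points.

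Let $b_Q$ be the codeword from Lemma~\ref{lem:code} and put $\err(Q)=\|\beta-b_Q\|$. Every atom contributes $O(\ell(Q)/g)$ to the bound on $\err(Q)$. An atom from a group of an ancestor $Q_0$ contributes only $O(\eta\ell(Q_0))$. This is also true if $\ell(Q_0)>\ell(Q)/\eta$, since then $\diam(Q)=O(\eta\ell(Q_0))$.

All sums below range over the inner nodes for which the terms are defined. For every $r$, a point lies in $O(1)$ nodes with side in $[r,2r)$. These nodes are fat, so by a volume argument a point also lies in $Q^+$ for only $O(1)$ of them. Therefore
\begin{equation}\label{eq:overlap}
\sum_QF(Q)\ell(Q)=O(tM).
\end{equation}
By Lemma~\ref{lem:cut}, the total cost of the new edges, the total increase in price and the total number of marked steps are $O(t^2\eta M)$. Since the depth is $O(t)$, we get $\sum\newc(Q)=O(t^3\eta M)=O(\varepsilon M)$.

Let $R=\sum\err(Q)$ and $B=\sum\ell(Q)A(Q)$, so that $R=O(B/g)$. Let $Z(Q)$ be the quantity from Lemma~\ref{lem:rigid} at a rigid node. Every edge belongs to $E^\circ$ at only one node, so
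\[
\sum Z(Q)=O(\varepsilon M)+R .
\]
An atom that arises from partitioning a cut node $Q$ contributes $O(\ell(Q))$ to $B$. An atom that arises in a child $c$ of a rigid node contributes $O(\diam(c))$. So Lemma~\ref{lem:cut}, \eqref{eq:rigid2} and \eqref{eq:overlap} give $B=O(tM+R)=O(tM+B/g)$, and hence $B=O(tM)$.

It follows that $F(Q)\ell(Q)$ sums to at most $\eta\big(B+\sum\newc(Q)\big)=O(\varepsilon M)$ over the overloaded nodes. Together with the bound on the marked steps, this shows $\sum\negl(Q)=O(\varepsilon M)$. Lemma~\ref{lem:lossy} gives $\sum\lossy(Q)=O(h^2M/\varepsilon)$.

Now we bound $R$ again and treat the groups separately. The atoms from the groups of $Q_0$ contribute $O(t\eta F(Q_0)\ell(Q_0))$ in total. Every other atom contributes $O(1/g)$ times its contribution to $B$. Thus
\begin{align*}
R&=O(t^2\eta M)+O(1/g)\Big(\sum\big(\lossy(Q)+\negl(Q)+\newc(Q)+\eta F(Q)\ell(Q)\big)+\sum Z(Q)\Big)\\
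&=O(\varepsilon M+R/g),
\end{align*}
so $R=O(\varepsilon M)$.

Finally, let $\exc(Q)=V(Q,\beta,\tau(\nu))-f(\nu)-\cost(E)$, where $\nu$ and $E$ are taken before the patch at $Q$. At a leaf, $\exc(Q)=0$. At a rigid node, \eqref{eq:rigid1} gives
\[
\exc(Q)\le\sum_{c\in\PP}\exc(c)+O(Z(Q)).
\]
At a cut node with children $Q_1$ and $Q_2$, the union of the choices that attain $V$ for the children is a proposal of kind (a). It has the signature of $\nu$ because the patch preserves signatures. Moreover, $\beta_{Q_1}+\beta_{Q_2}-\beta$ is the boundary of the edges that cross the cut. Observation~\ref{obs:select} and Lemma~\ref{lem:cut} now give
\[
\exc(Q)\le\exc(Q_1)+\exc(Q_2)+2\err(Q)+O(t\eta F(Q)\ell(Q)).
\]
Summing over the tree yields $\exc(G)=O(\varepsilon M)$. As $M\le d\val(\nu^*,0)$, this means that $V(G,0,\tau(\nu^*))\le(1+O(\varepsilon))\val(\nu^*,0)$.
\end{proof}

Together with Lemma~\ref{lem:reduction}, this proves Theorem~\ref{thm:main}. The scheme can also be run on the summaries from~\cite{SW21}. A \emph{movement-based $(k,\varepsilon)$-coreset} for $k$-median is a weighted set onto which $P$ can be moved with total distance at most $\varepsilon/2$ times the unconstrained optimum for $k$ centers in $\R^d$.

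\begin{corollary}
Consider any problem from Theorem~\ref{thm:main}. Given the constraints and only a movement-based $(k+z,\varepsilon)$-coreset of $P$, we can compute feasible centers and cluster sizes for which the best assignment of $P$ is a $(1+O(\varepsilon))$-approximation. The running time is that of Theorem~\ref{thm:main} for $n$ points.
\end{corollary}

\begin{proof}
The unconstrained optimum for $k+z$ centers is at most the constrained optimum $\opt$. So the movement changes the cost of every solution by at most $\varepsilon\opt$. Run the algorithm on the moved points.
\end{proof}

For constant $d$, such coresets can be maintained in one pass over $P$~\cite{HPM04,SW21}. The computation after the pass is now polynomial in $n$ for every $k$, although it also uses memory polynomial in $n$.

Our proof uses the triangle inequality, and it uses that there is only one kind of charge, so that any granule can absorb any traffic. For these reasons it does not extend to $k$-means or to the color constraints of~\cite{SW21}.

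\appendix

\section{Size constraints yield menus}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Assume first that all points and candidates lie in $G$. Consider every way to discard some of the points at $x\in G$ and to open some of the candidates at $x$ with allowed sizes of total at most $n$. It gives an item with the following entries.
\begin{itemize}
\item The charge is the number of remaining points at $x$ minus the total size.
\item The tag consists of the number of opened candidates and the number of discarded points.
\item The price is the opening cost.
\end{itemize}
A knapsack dynamic program finds the cheapest item for every charge and tag. For free centers, clusters of any type can be centered at any $x\in G$, and the tag counts the nonempty clusters of each type and the discarded points. In both cases $q$ is constant and $N=2n\Delta^d$ suffices.

A choice $\nu$ with total charge zero determines centers, sizes and outliers. The cheapest assignment with these sizes costs $\|a_\nu\|$, and feasibility only depends on $\tau(\nu)$. So the best feasible member of $\LL$ is a $(1+O(\varepsilon))$-approximation, and there is none only if the instance has no solution.

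Now consider a general instance. A knapsack dynamic program over the input locations finds a solution of cost zero if there is one. Otherwise let $D$ be the largest distance or opening cost paid in an optimal solution. For free centers, let $D$ be the largest diameter of an optimal cluster. Then $D\le\opt\le2nD$. There are polynomially many possible values of $D$. We try all of them and return the best solution found.

Scale the distances and opening costs such that $n/\varepsilon\le D\le2n/\varepsilon$. Round all coordinates to integers and use the metric $\dist$. This changes the cost of any solution by $O(n)=O(\varepsilon\opt)$. Free centers can be assumed to lie in the bounding boxes of their clusters and are rounded likewise.

Let $L=\lceil20n^2/\varepsilon\rceil$. On every axis, shrink each gap of length more than $L$ between consecutive input coordinates to length $L$. A solution of cost less than $L$ has no cluster that spans such a gap, either before or after shrinking. So these solutions correspond to each other by translating clusters, and they include all $2$-approximations. The instance now fits into a grid with $\Delta\le(n+|X|)L+1$, so $N$ is polynomial in the input size and $1/\varepsilon$. Dividing $\varepsilon$ by a constant completes the proof.
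\end{proof}

\section{Codewords approximate boundaries}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Move every atom to its closest point in $Y$, and from there to a net point within distance $d\eta\ell(Q)$. The result is supported on at most $m$ net points.

Let $u$ be the largest power of two that is at most $\max\{1,\eta A/m\}$, so $u\le N$. Round the value at every net point towards zero to a multiple of $u$, and move the remainders to the lowest corner. This moves at most $m(u-1)\le\eta A$ units, each by at most $d\ell(Q)$. The multiples are at most $A/u\le2m/\eta$ in absolute value. So the result $b$ is a codeword. It is still a sum of $A$ atoms, which gives $|b|\le A$.
\end{proof}

\section{Dense cubes can be isolated}\label{app:isolate}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
The \emph{width} of a cube $c$ is $\ell(c)-1$. For a family $\mathcal C$ of cubes in $Q$, which may overlap, let $w(\mathcal C)$ be the sum of the widths. Let $\out(\mathcal C)$ be the number of steps of $S$ that are not contained in any member. For $\theta\ge\theta_0$ define
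\[
\Phi(\theta)=\min_{\mathcal C}\big(\out(\mathcal C)+\theta\,w(\mathcal C)\big),
\]
and let $\mathcal C_\theta$ be a minimizer with the fewest cubes. The empty family shows that $\theta w(\mathcal C_\theta)\le\Phi(\theta)\le|S|$, so $w(\mathcal C_\theta)\le\ell/100$. Since $Q$ is fat, all cubes used below fit into $Q$.

Any two or more members of $\mathcal C_\theta$ can be split into two nonempty sets by a cut that meets none of them. Otherwise their union has extent at most the sum of their widths on every axis. We could then replace them by one cube of that width, which contradicts the choice of $\mathcal C_\theta$. By cutting recursively, we see that $\mathcal C_\theta$ and the remaining single points form a guillotine partition $\PP$ of $Q$.

Let $c\in\PP$. No step with exactly one end in $c$ is contained in a member of $\mathcal C_\theta$. Some cube in $Q$ whose width exceeds that of $c$ by two contains $c$ and all these steps. By minimality there are at most $2\theta$ of them. This proves the first property for every $\theta$.

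It remains to choose $\theta$. Let $\theta_i=2^i\theta_0$ for $0\le i\le\lceil6h/\varepsilon\rceil$ and put $W_i=\theta_iw(\mathcal C_{\theta_i})$. If $W_i\le\varepsilon\Phi(\theta_i)$ for some $i$, then $W_i\le2\varepsilon\out(\mathcal C_{\theta_i})$ and we take $\theta=\theta_i$. Otherwise
\[
\Phi(\theta_{i-1})\le\Phi(\theta_i)-W_i/2\le(1-\varepsilon/2)\,\Phi(\theta_i)
\]
holds for all $i\ge1$. Then $W_0\le\Phi(\theta_0)\le e^{-3h}|S|\le\eta^3|S|$, and we take $\theta=\theta_0$.
\end{proof}

\end{document}
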